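# A Note on Lower Bounds for Private PEZ Protocols

Claude

*Autonomous unpublished manuscript*

*Abstract.* In a private PEZ protocol, $n$ players evaluate a function of their secret bits by popping candies from one dispenser, without randomness. Balogh et al. computed every function with about $2^n$ moves. For symmetric functions, Abe, Iwamoto and Ohta obtained $n^2$ moves and an initial string of length $O(n\cdot n!)$. Their protocol is *uniform*: the number of candies popped in each round depends only on the Hamming weight of the input.

In this paper, we prove lower bounds that match these two costs. Over all protocols, we determine the number of moves and of rounds for every nonconstant symmetric Boolean function up to a factor $1+o(1)$. Parity needs $(1-o(1))n^2$ moves and exactly $n$ rounds. Among uniform protocols, parity needs length $\Omega(n\cdot n!)$. Without uniformity, we find the optimal exponent of the length for threshold functions when the threshold and the number of rounds are $n^{o(1)}$. We also show that almost all Boolean functions need $\Omega(2^n/\log n)$ moves.

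## I. Introduction

Balogh, Csirik, Ishai and Kushilevitz [1] introduced private PEZ protocols and proved that every function has one. Abe, Iwamoto and Ohta [2], [3] gave a recursive protocol for symmetric functions with $n^2$ moves and length $O(n\cdot n!)$. They also shortened the general protocol [4]. We know of no published asymptotic lower bound on the moves, the rounds or the length.

Let $f$ be a nonconstant symmetric Boolean function. Let $s$ be the largest number of consecutive Hamming weights on which $f$ is constant, and put $\rho=n+1-s$. Thus $\rho=n$ for parity and $\rho=\lceil n/2\rceil$ for majority. Our results are as follows.

1. The optimal number of moves for $f$ is $(1-o(1))n\rho$, and the optimal number of rounds is $(1-o(1))\rho$ (Theorem 1). The protocol and its length are unrestricted.
2. Injective functions need exactly $2^n-1$ moves, and almost all Boolean functions need $\Omega(2^n/\log n)$ moves (Theorem 2).
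3. If $\tau,r=n^{o(1)}$, every $r$-round protocol that tests whether at least $\tau$ inputs are $1$ has length at least $n^{(1-o(1))\tau}$ (Theorem 3). Length at most $(n+1)^\tau$ is attainable in $\tau$ rounds.
4. Every uniform protocol for $f$ has length $\Omega(n\cdot n!/s!)$ (Theorem 4). This is tight up to a constant factor for parity and for all threshold functions.

For the first result, we show that the order of play must contain all permutations of suitably many players as subsequences. This links the question to Karp's problem on words containing all permutations [5], [6]. For the last two results, we show that the popped word must begin with nested repetitions, as it does in the recursion of [2].

Polynomial encodings of words have been used for word equations by Saarela [7]. Equations between products of $k$th powers are studied in [8], [9]. We do not use the results of those three papers.

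## II. Preliminaries

Throughout, $n\ge2$, logarithms have base $2$, and $k$ denotes a Hamming weight. For symmetric $f$, we write $F(k)$ for its value at weight $k$.

### A. Words

We write $u\preceq v$ if $u$ is a prefix of $v$. Two words are *comparable*, written $u\sim v$, if one is a prefix of the other. A nonempty word is *primitive* if it is not a power of a shorter word. The rotations of a primitive word are distinct and primitive. Commuting words are powers of one primitive word. We use two further facts.

**(F1)** (Fine and Wilf [10].) If $X\ne Y$ are primitive, then $X^\infty$ and $Y^\infty$ have no common prefix of length $|X|+|Y|$.

**(F2)** Let $P$ be a common prefix of $T$ and $T'$, and let $T\sim X^aT'$ with $X$ nonempty and $a\ge1$. Then every prefix of $T$ of length at most $|P|+|X|$ is a prefix of $X^\infty$.

To see (F2), note that every such prefix, including $P$, is a prefix of $X^aP$. Iterating $P\preceq X^aP$ gives $P\preceq X^\infty$.

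### B. Protocols

*Definition 1 ([1], [3]):* A *private PEZ protocol* for $f:\{0,1\}^n\to\Sigma$ consists of an initial string $\alpha\in\Sigma^*$ and $m$ moves. In move $t$, player $i_t$ pops the word $u_{t,0}$ or $u_{t,1}$, according to that player's input. These words may be empty. We require

$$w(x)f(x)\preceq\alpha\quad\text{for all }x,\qquad\text{where } w(x)=u_{1,x_{i_1}}\cdots u_{m,x_{i_m}}. \tag{1}$$

The *length* is $L=|\alpha|$, and the *schedule* is $i_1\cdots i_m$. The alphabet $\Sigma$ may be larger than the image of $f$.

*Definition 2:* A *round* is a block of consecutive moves in which no player occurs twice. A protocol has $r$ rounds if its moves can be divided into $r$ rounds. It is *uniform* if they can be divided into rounds so that the number of candies popped in each round depends only on the weight of $x$.

In particular, a protocol is uniform if, in each round, all players follow the same rule for how many candies to pop.

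### C. The Recursive Protocol

The following is the recursion of [2], [3], started from a longest constant interval of $F$.

*Proposition 1:* Every nonconstant symmetric $f$ has a uniform protocol with $\rho$ rounds and length at most $(n+1)^\rho$. If a longest constant interval contains $0$ or $n$, the length can be taken at most $2n\cdot n!/s!+1$. Moreover, $(n-1)\rho+1$ moves suffice for $f$.

*Proof:* We maintain an interval $[l,h]$ and words $W(0),\dots,W(n)$. The words $W(k)F(k)$ with $l\le k\le h$ are all prefixes of the longest of them, $\beta$. Initially $[l,h]$ is a longest constant interval and every $W(k)$ is empty.

To add $h+1$, replace $W(k)$ by $\beta^kW(k)$. For $l\le k\le h$ we have $\beta^kW(k)F(k)\preceq\beta^{h+1}$, so the property persists. This step prepends a round in which each player with input $1$ pops $\beta$. To add $l-1$, use $\beta^{n-k}$ instead. There are $\rho$ steps, and each multiplies $1+\max_k|W(k)|$ by at most $n+1$.

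If we start from $[0,s-1]$, then $|W(k)|=ak$ for some $a$, and adding the weight $j$ changes $a$ to $aj+1$. At the end, $a=n!\sum_{j=s}^n1/j!\le2n!/s!$ and $L=an+1$. An interval containing $n$ is symmetric.

Finally, reverse the order of play in every second round and merge adjacent moves of the same player. ∎

## III. Number of Moves and Rounds

Let $\gamma(n)$ be the maximum, over $2\le M\le n+1$, of the distance from $M$ to the largest prime not exceeding $M$. The prime number theorem gives $\gamma(n)=o(n)$, and Bertrand's postulate gives $\gamma(n)\le n/2$.

*Theorem 1:* Every protocol for a nonconstant symmetric Boolean function has at least $(1-o(1))n\rho$ moves, where $o(1)$ depends only on $n$. It has at least $\min\{\rho,n-\gamma(n)\}$ rounds. For parity, it has at least $n$ rounds and at least $n^2-O_\varepsilon(n^{7/4+\varepsilon})$ moves, for every $\varepsilon>0$.

Hence the optimal number of rounds is exactly $\rho$ for parity and for every threshold function.

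*Theorem 2:*

(a) A function with $N$ distinct values needs at least $N-1$ moves. For injective functions the optimum is exactly $2^n-1$.

(b) For fixed $0<c<1/3$, a fraction $1-o(1)$ of all Boolean functions need more than $c\,2^n/\log n$ moves.

We need two lemmas. Fix a map $\varphi:\Sigma\to\mathbb Q$, and encode a word $v$ by the polynomial $[v]=\sum_j\varphi(v_j)z^{j-1}$. Write $\alpha=w(x)R(x)$. By (1), the constant term of $[R(x)]$ is $\varphi(f(x))$.

Let $\ell_t(x)$ be the number of candies popped after move $t$. It is affine in $x$, and we denote the coefficient of $x_i$ by $\delta_{t,i}$. Then $\ell_m=0$, and $\delta_{t-1,i}=\delta_{t,i}$ unless $i=i_t$.

*Lemma 1:* There are Laurent polynomials $c_0,\dots,c_m$ in $z$ such that, for all $x$,

$$[R(x)]=c_0+\sum_{t=1}^m c_t\,x_{i_t}z^{-\ell_t(x)}. \tag{2}$$

*Proof:* Let $V$ be the module of functions having the form of the right side. If $z^{-\ell_t}\in V$, then $g(x_{i_t})z^{-\ell_t}\in V$ for every map $g$ from $\{0,1\}$ to the Laurent polynomials. In particular, $z^{-\ell_{t-1}}$ and $z^{-\ell_{t-1}}[u_{t,x_{i_t}}]$ belong to $V$. Since $\ell_m=0$, downward induction shows this for all $t$. The lemma follows from

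$$[R(x)]=z^{-\ell_0(x)}[\alpha]-\sum_{t=1}^m z^{-\ell_{t-1}(x)}[u_{t,x_{i_t}}].\qquad∎$$

Let $\Delta_iG=G|_{x_i=1}-G|_{x_i=0}$. The next argument is a form of the substitution method for tensor rank.

*Lemma 2:* Let $f$ be Boolean. Suppose that a sequence $\pi_1\cdots\pi_\kappa$ of distinct players is not a subsequence of the schedule. Then there are a nonempty $J\subseteq\{\pi_1,\dots,\pi_\kappa\}$ and an assignment to the other $\kappa-|J|$ of these variables under which $\bigl(\prod_{i\in J}\Delta_i\bigr)f$ vanishes identically.

*Proof:* Take $\varphi(0)=0$ and $\varphi(1)=1$. Put $t_0=0$. Let $t_j$ be the first move of $\pi_j$ after $t_{j-1}$, or $m+1$ if there is none. Let $q\le\kappa$ be the first index with $t_q=m+1$.

For $j\le q$, the coefficient $\delta_{t,\pi_j}$ has a single value $\eta_j$ on the range $t_{j-1}\le t<t_j$, and $\eta_q=0$. Also $i_t\ne\pi_j$ for every $t\ge1$ in this range. Hence the operator

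$$D_jG=z^{\max(\eta_j,0)}\,G|_{x_{\pi_j}=1}-z^{\max(-\eta_j,0)}\,G|_{x_{\pi_j}=0}$$

annihilates the terms of (2) with $t\ge1$ in this range. In addition, $D_q$ annihilates $c_0$. The operators commute, so $D_1\cdots D_q[R]=0$.

Now set $z=0$. Then $D_j$ becomes $\Delta_{\pi_j}$ if $\eta_j=0$. Otherwise it becomes, up to sign, a substitution for $x_{\pi_j}$. Take $J=\{\pi_j:j\le q,\ \eta_j=0\}$, and assign the variables $x_{\pi_j}$ with $j>q$ arbitrarily. ∎

*Proof of Theorem 1:* Let $\kappa=n$ for parity, and $\kappa=\min\{\rho,n-\gamma(n)\}$ otherwise. We first show that the schedule contains every sequence of $\kappa$ distinct players as a subsequence.

Suppose not. Lemma 2 gives a $j$ with $1\le j\le\kappa$ and an interval of $M=n-\kappa+j+1$ weights inside which all $j$th differences of $F$ vanish. This is impossible for parity.

In the other case we use an argument of von zur Gathen and Roche [11]. Since $M>s$, the function $F$ is nonconstant on the interval. The largest prime $p\le M$ satisfies $p\ge M-\gamma(n)\ge j+1$. Choose $p$ consecutive weights in the interval on which $F$ is nonconstant. The $(p-1)$th difference over them is zero. Modulo $p$, it equals the sum of the $p$ values, because $\binom{p-1}{i}\equiv(-1)^i$. This sum lies between $1$ and $p-1$, a contradiction.

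*Rounds.* Suppose there are $r<\kappa$ rounds. For $j\le r$, let $\pi_j$ be the last player of round $j$ not chosen before, or any unchosen player if there is none. Extend the sequence to $\kappa$ distinct players. By induction, every embedding of it in the schedule places $\pi_j$ in round $j$ or later. This is impossible for $j=r+1$.

*Moves.* Following [5], repeatedly choose the unused player whose next move is latest. This gives

$$m\ge n+(n-1)+\cdots+(n-\kappa+1)\ge n\kappa-\kappa^2/2.$$

Kleitman and Kwiatkowski [5] proved that a word over $\{1,\dots,n\}$ containing all permutations as subsequences has length at least $n^2-C_\varepsilon n^{7/4+\varepsilon}$. Our schedule followed by $n-\kappa$ copies of $12\cdots n$ is such a word. Hence $m\ge n\kappa-C_\varepsilon n^{7/4+\varepsilon}$, which settles parity.

For $\varepsilon=1/20$, the smaller of the two error terms is at most their geometric mean, which is $O(\kappa n^{0.9})$. Since $\kappa=(1-o(1))\rho$, the theorem follows. ∎

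*Proof of Theorem 2:* (a) Let $\varphi$ range over the indicators of the $N$ values. By (2), the resulting $N$ functions $[R]$ lie in one space of dimension at most $m+1$ over $\mathbb Q(z)$. If $N>m+1$, they satisfy a linear relation with polynomial coefficients not all divisible by $z$. At $z=0$ this is a nontrivial relation among indicators of disjoint nonempty sets, which is impossible.

The upper bound goes back to [1], and we include a proof. We claim that for any words $T(x)$, some $2^n-1$ moves make the words $w(x)T(x)$ pairwise comparable. This is trivial with no variables. Write $x=(y,x_n)$. Choose $w_0$ for $T(y,0)$ by induction, and let $U$ be the longest $w_0(y)T(y,0)$. Choose $w_1$ for $Uw_0(y)T(y,1)$ by induction. Then $w(x)=w_1(y)U^{x_n}w_0(y)$ works, since $w(y,0)T(y,0)\preceq w(y,1)$.

(b) Take $\varphi(1)=1$, $\varphi=-1$ elsewhere, and $z=1/3$. Then $[R(x)]\ne0$, and its sign determines $f(x)$.

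Fix the schedule. Regard the $2m+1$ numbers $c_0$, $c_tz^{-\ell_t(0)}$ and $z^{-\delta_{t-1,i_t}}$ as variables. Each $z^{-\delta_{t,i}}$ equals the variable of the last kind belonging to the next move of player $i$, or $1$ if there is no such move. So (2) gives $2^n$ fixed polynomials of degree at most $n+1$.

By Warren's theorem [12], $M\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(4edM/v)^v$ sign patterns without zeros. Pad with empty moves so that $m=\lfloor c2^n/\log n\rfloor$. There are $n^m$ schedules, so the number of computable functions is at most

$$n^m\,\bigl(O(n\log n)\bigr)^{2m+1}=2^{(3c+o(1))2^n}=o\bigl(2^{2^n}\bigr).\qquad∎$$

## IV. Structure of the Popped Word

A *loop expression* is a product

$$C_0X_1^{e_1(x)}C_1\cdots X_d^{e_d(x)}C_d. \tag{3}$$

Here the $C_p$ are words and the $X_p$ are primitive words. Each $e_p$ is a nonconstant integer-valued affine function with minimum $0$ on the cube. We put $b_p=|X_p|$. The expression is *reduced* if, for every $p\ge1$:

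- when $C_p$ is nonempty, its first letter differs from that of $X_p$;
- when $C_p$ is empty and $p<d$, we have $X_p\ne X_{p+1}$.

A violation of the first condition is removed by the identity

$$(aX)^ea=a(Xa)^e\qquad(a\in\Sigma). \tag{4}$$

A violation of the second is removed by merging the two loops and moving the minimum power into $C_{p-1}$. Each step decreases $(d,|C_d|,\dots,|C_1|)$ lexicographically. So every expression can be reduced without increasing $d$. If the exponents depend only on the weight, this remains true.

*Definition 3:* Let $e_1,\dots,e_j$ be affine functions with nonnegative integer values on a subcube $K_0$. *Pivots of margin $g$* are $j$ distinct free variables such that, for each $p\le j$:

- $e_p$ depends on the $p$th pivot;
- there are $g$ free non-pivot variables, called the *margin variables* of $e_p$, whose coefficients in $e_p$ are at least as large in absolute value as those of all pivots.

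We obtain $K_p$ from $K_{p-1}$ by fixing the $p$th pivot to the value that makes $e_p$ smaller.

*Lemma 3:* Let $e_1,\dots,e_j$ have pivots of margin $10$ on $K_0$. Suppose that the words $X_1^{e_1(x)}\cdots X_j^{e_j(x)}T(x)$, $x\in K_0$, are pairwise comparable, and that

$$e_{p+1}(x)\,b_{p+1}\le2b_p\qquad(1\le p<j,\ x\in K_p). \tag{5}$$

(a) For $1\le p<j$ and $x\in K_p$, we have $X_{p+1}^{e_{p+1}(x)}\cdots X_j^{e_j(x)}\preceq X_p^\infty$.

(b) Let $x\in K_j$, and obtain $x'$ by flipping the $j$th pivot. Suppose that $T(x)$ and $T(x')$ have a common prefix of length $\lambda\le b_j$. Then every prefix of $T(x)$ of length at most $b_j+\lambda$ is a prefix of $X_j^\infty$.

(c) Every common prefix of all the $T(x)$, $x\in K_0$, is a prefix of $X_j^\infty$.

*Proof:* Let $y_p$ be $b_p$ times the largest absolute coefficient of a pivot in $e_p$. The margin variables are free on $K_p$, so (5) gives $b_{p+1}\le y_{p+1}\le b_p/5$.

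For (a) and (b), truncate each $T(x)$ to at most $2b_j$ letters. Put

$$T_p(x)=X_{p+1}^{e_{p+1}(x)}\cdots X_j^{e_j(x)}T(x).$$

We proceed by induction on $p$, assuming that the words $T_{p-1}(x)$, $x\in K_{p-1}$, are pairwise comparable. This holds for $p=1$. Let $x\in K_p$, and obtain $x'$ by flipping the $p$th pivot. Cancelling $X_p^{e_p(x)}$ gives

$$T_p(x)\sim X_p^a\,T_p(x')\quad\text{for some }a\ge1.$$

For $p=j$, (F2) now gives (b).

For $p<j$, let $P$ be the shorter of $X_{p+1}^{e_{p+1}(x)}$ and $X_{p+1}^{e_{p+1}(x')}$. For $1\le u<j-p$, the point $x$ differs from a point of $K_{p+u}$ in at most $u$ pivots. By (5), loop $p+u+1$ therefore has length at most $(2+u/5)b_{p+u}$ at $x$. The same bound holds for $T(x)$ with $u=j-p$. Thus

$$|T_p(x)|-|P|\le b_p\Bigl(\frac15+\sum_{u\ge1}\Bigl(2+\frac u5\Bigr)5^{-u}\Bigr)=b_p\Bigl(\frac15+\frac9{16}\Bigr)<b_p.$$

By (F2), $T_p(x)\preceq X_p^\infty$. This proves (a) and continues the induction.

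For (c), use induction on the length of the common prefix. Its first letter is the first letter of $X_j$, by (b). Apply (a) at a point of $K_p$ with $e_{p+1}>0$, for each $p<j$. This shows that all of $X_1,\dots,X_j$ start with that letter. Move it to the far left by (4) and cancel it. The hypotheses hold for the rotated words, and the common prefix is shorter. ∎

*Lemma 4:* Suppose that $w$ satisfies (1) and has a reduced expression (3). Let $1\le D\le d$, and let $e_1,\dots,e_D$ have pivots of margin $12$ on the whole cube. Let $E_p$ be the maximum of $e_p$ on $K_{p-1}$.

(a) For $1\le p<D$ and $x\in K_p$, we have $X_{p+1}^{e_{p+1}(x)}\cdots X_D^{e_D(x)}\preceq X_p^\infty$.

(b) For $1\le p<D$, we have $b_p>(E_{p+1}-1)b_{p+1}$.

(c) If $D=d$, then $f$ is constant on $K_d$.

*Proof:* Let $1\le j\le D$. Assume inductively that $C_1,\dots,C_{j-1}$ are empty and that (b) holds for $p<j$. Since $E_{p+1}\ge2$, this implies (5). So Lemma 3 applies, where $T(x)$ is the part of $w(x)f(x)$ after loop $j$. Lemma 3(c) gives $C_j\preceq X_j^\infty$. The expression is reduced, so $C_j$ is empty.

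Let $j<D$, so that $X_j\ne X_{j+1}$. Fix two margin variables of $e_{j+1}$ to the values that increase it. On this subcube $e_{j+1}\ge2$, and the first $j$ pivots still have margin $10$. Lemma 3(c) gives $X_{j+1}^2\preceq X_j^\infty$. Hence $b_{j+1}<b_j$ by (F1).

Return to the whole cube, and take $x\in K_j$ with $e_{j+1}(x)=E_{j+1}$. At $x$, all margin variables of $e_{j+1}$ have the values that increase it. So $e_{j+1}$ stays positive when the $j$th pivot is flipped, and Lemma 3(b) applies with $\lambda=b_{j+1}$. Together with (F1), it gives $E_{j+1}b_{j+1}<b_j+b_{j+1}$. This is (b) for $p=j$.

For $j=D$, Lemma 3(a) gives (a). If $D=d$, then $T(x)=f(x)$. Lemma 3(b) with $\lambda=0$ shows that $f(x)$ is the first letter of $X_d$ for every $x\in K_d$. ∎

## V. Length of the Initial String

*Theorem 3:* Let $\tau\ge1$, and let $f(x)=1$ exactly when $x$ has weight at least $\tau$. If $n\ge400\,r\tau^2\log n$, then every $r$-round protocol for $f$ satisfies

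$$L\ge\Bigl(\frac{n}{30\,r\tau\log n}\Bigr)^{\tau}.$$

*Theorem 4:* There is an absolute constant $c>0$ such that every uniform protocol for a nonconstant symmetric function satisfies $L\ge c\,n\cdot n!/s!$.

### A. A Single Round

*Lemma 5:* Let $S(x)$ be the word popped in one round of a protocol of length $L\ge2$.

(a) $S$ has a loop expression with at most $12\log L+1$ loops.

(b) If $S$ depends only on the weight $k$, then it has the form $CZ^kC'$ or $CZ^{n-k}C'$.

*Proof:* Consider a block of moves by distinct players, renumbered $1,\dots,g$, with words $v_{i,0},v_{i,1}$. Put $A_i=v_{1,0}\cdots v_{i,0}$ and $B=A_g$. In the free group on $\Sigma$, put $P_i=A_{i-1}v_{i,1}A_i^{-1}$. Telescoping gives

$$v_{1,x_1}\cdots v_{g,x_g}=P_1^{x_1}\cdots P_g^{x_g}B. \tag{6}$$

(a) Call the block *tame* if, of any two of its values, the shorter is both a prefix and a suffix of the other. For a tame block, complement variables so that $|v_{i,0}|\le|v_{i,1}|$. Then $B$ is a suffix of the value $P_iB$, so $P_i$ is a word. For $i<j$, the value $P_iP_jB$ has the prefix $P_j$ and the suffix $P_iB$. Hence $P_iP_j=P_jP_i$. By (6), a tame block needs at most one loop.

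Cut the round from the left into $N$ shortest non-tame blocks and a tame remainder. Each non-tame block is a tame block followed by one move, and a move $v_0^{1-x_i}v_1^{x_i}$ needs at most two loops. So $3N+1$ loops suffice.

Either at least $N/2$ blocks have two values that are incomparable as prefixes, or at least $N/2$ have two that are incomparable as suffixes. Choosing independently in these blocks, with the others fixed, gives at least $2^{N/2}$ distinct values of $S$. All are factors of $\alpha$, so $2^{N/2}\le L^2$.

(b) Add empty moves so that $g=n$. By (6), all $P_i$ are equal. Also $v_{1,1}v_{2,0}=v_{1,0}v_{2,1}$. After complementing all variables if necessary, we have $v_{1,1}=v_{1,0}Z$ for a word $Z$. Then (6) gives $S=v_{1,0}Z^kv_{2,0}\cdots v_{n,0}$. ∎

### B. Protocols with Few Rounds

*Proof of Theorem 3:* We may assume $L\le n^\tau$. By Lemma 5(a), $w$ has a reduced expression with at most $13r\tau\log n$ loops. Put $\sigma=n/(26r\tau\log n)$, so that $\sigma\ge15\tau$.

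While some exponent depends on fewer than $\sigma$ variables, set those variables to $0$ and reduce again. Each step removes a loop, so at least $n/2$ variables remain. We are left with the same threshold function on these variables. Its reduced expression has $d\ge1$ loops, each depending on at least $\sigma$ variables.

Let $D=\min\{d,\tau\}$. For each of $e_1,\dots,e_D$, reserve twelve variables with the largest absolute coefficients. Each of these exponents depends on at least $3\tau$ unreserved variables, so we can choose pivots of margin $12$.

The threshold function is not constant on any subcube that fixes fewer than $\tau$ variables. Hence Lemma 4(c) forces $D=\tau$. Since $E_p\ge\sigma-(p-1)$, Lemma 4(b) gives

$$L\ge E_1b_1\ge(\sigma-\tau)^\tau\ge(14\sigma/15)^\tau,$$

which implies the theorem. ∎

### C. Uniform Protocols

*Proof of Theorem 4:* We may assume $n\ge13$. The word popped in each round depends only on $k$, because its endpoints in $\alpha$ do. By Lemma 5(b), $w$ has a reduced expression with $d\ge1$ loops. Each exponent is either *rising*, $e_p=\mu_pk$, or *falling*, $e_p=\mu_p(n-k)$.

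Let $D=\min\{d,n-12\}$. Then $x_1,\dots,x_D$ are pivots of margin $12$. Put $Y_p=X_p^{\mu_p}$, $y_p=|Y_p|$ and $q_p=y_p/y_{p+1}$. For an index $p<D$, we write $\nu=n-p\ge13$.

Suppose that $o$ of the first $p$ loops have the direction opposite to loop $p+1$. Then $E_{p+1}=\mu_{p+1}(\nu+o)$, and Lemma 4(b) gives

$$q_p\ge b_p/y_{p+1}>\nu+o-1\ge12. \tag{7}$$

This already gives the theorem up to a factor $O(n^2)$. The following claim removes that factor.

*Claim:* All but at most $30$ indices $p<D$ satisfy

$$q_p\ge(\nu+1)(1-4/\nu^2),\qquad\text{or}\qquad p+1<D\ \text{ and }\ q_pq_{p+1}\ge(\nu+1)\nu. \tag{8}$$

Assume the claim. Scan the indices from left to right, grouping $p$ with $p+1$ when the second alternative holds. An exceptional index has $q_p\ge(\nu+1)/2$ by (7). Since $\prod_{\nu\ge13}(1-4/\nu^2)>0$, there is an absolute $c'>0$ with

$$L\ge ny_1\ge n\prod_{p<D}q_p\ge c'\,\frac{n\cdot n!}{(n-D+1)!}.$$

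If $D=d$, then $n-D+1\le s$ by Lemma 4(c). Otherwise $n-D+1=13$. In both cases the theorem follows.

It remains to prove the claim. Once each direction has occurred twice among the first $p$ loops, (7) implies (8). The other indices lie in at most three maximal intervals $[u,v]\subseteq[1,D]$ of constant direction. We show that each such interval has at most ten exceptions. Replacing $k$ by $n-k$ if necessary, we assume that its loops are rising.

*Step 1: the sets $G_p$.* For $u\le p<v$ and every integer $k\ge0$, define

$$T_p(k)=Y_{p+1}^k\cdots Y_v^k,\qquad G_p=\{k\ge0:T_p(k)\preceq X_p^\infty\}.$$

Lemma 4(a) gives $|G_p|\ge\nu+1$. By (F1),

$$b_p>(k-1)y_{p+1}\qquad(k\in G_p), \tag{9}$$

so $G_p$ is finite. We also have, for $a\ge1$,

$$k\le k'+2\ \text{ and }\ T_p(k)\sim X_p^aT_p(k')\quad\Longrightarrow\quad k\in G_p. \tag{10}$$

Indeed, let $P=Y_{p+1}^{\min(k,k')}$. Then $P\preceq X_p^\infty$ by (F2), so $|P|<2b_p$ by (F1). By (7),

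$$|T_p(k)|\le\tfrac{12}{11}ky_{p+1}\le\tfrac{12}{11}(|P|+2y_{p+1})<|P|+b_p.$$

A second use of (F2) proves (10).

If $k<k'$ both lie in $G_p$ and $p+1<v$, then $T_{p+1}(k)\sim Y_{p+1}^{k'-k}T_{p+1}(k')$. So (10) gives

$$G_{p+1}\supseteq G_p\setminus\{\max G_p\}.$$

The integer $g_p=|G_p|-(n-p+1)$ is therefore nonnegative and nondecreasing in $p$. We declare exceptional the last four indices of $[u,v]$, and the at most six other indices with $g_p\le1$ and $g_p<g_{p+3}$.

*Step 2: reduction to one inequality.* Let $p$ be nonexceptional, and let $h>h'$ be the two largest elements of $G_p$. If $h\ge\nu+2$, then (9) gives (8). If $q_{p+1}\ge\nu+3$, then $q_pq_{p+1}\ge(\nu-1)(\nu+3)$, which also gives (8).

Assume that neither holds. Then $h\ge\nu$, $h'\ge\nu-1$, $h\le h'+2$ and $g_p\le1$. Hence $g_p=g_{p+3}$, and so

$$h'\in G_{p+1},\qquad h,h'\notin G_{p+2},\qquad h'\notin G_{p+3}. \tag{11}$$

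It suffices to prove

$$b_p>hy_{p+1}+(h-1)y_{p+2}. \tag{12}$$

Indeed, (12) gives $q_p>\nu+\frac{\nu-1}{\nu+3}\ge(\nu+1)(1-4/\nu^2)$.

*Step 3: proof of (12).* Suppose that (12) fails. Delete the first $b_p$ letters of $T_p(h)$ to obtain a word $B$. Both $B$ and $Y_{p+1}^h$ are prefixes of $X_p^\infty$. By (9) and (7),

$$|B|<y_{p+1}+\tfrac{12}{11}hy_{p+2}\le hy_{p+1}.$$

Thus $B$ is a prefix of $\xi=X_{p+1}^\infty$.

Write $Y=Y_{p+2}$, so that $T_p(h)=Y_{p+1}^hY^hT_{p+2}(h)$. Let $A$ be the part of the factor $Y^h$ that lies in $B$. Since (12) fails, $|A|\ge|Y|$. In $\xi$, this occurrence of $A$ is followed by $T_{p+2}(h)$. Since $h'\in G_{p+1}$, the word $Y^{h'}T_{p+2}(h')$ occurs in $\xi$ at every offset divisible by $b_{p+1}$.

One of these copies of $Y^{h'}$ overlaps $A$ in at least $|Y|$ letters. This is clear if $A$ starts at offset $0$. Otherwise $A=Y^h$, and the offsets giving such an overlap form an interval of length

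$$(h+h'-2)|Y|\ge(\nu+3)|Y|>y_{p+1}\ge b_{p+1}.$$

Its right endpoint is nonnegative, so it contains a nonnegative multiple of $b_{p+1}$.

The rotations of $X_{p+2}$ are distinct. Hence the right ends of $A$ and of this copy differ by a multiple of $b_{p+2}$. Reading $\xi$ from the earlier of the two ends gives one of the following relations, with $a\ge1$:

$$T_{p+2}(h')\sim X_{p+2}^aT_{p+2}(h),\qquad T_{p+2}(h)\sim X_{p+2}^aT_{p+2}(h'),\qquad T_{p+2}(h')\sim T_{p+2}(h).$$

By (10), the first gives $h'\in G_{p+2}$ and the second gives $h\in G_{p+2}$. The third gives $T_{p+3}(h')\sim Y_{p+3}^{h-h'}T_{p+3}(h)$, and hence $h'\in G_{p+3}$. Each contradicts (11). This proves (12), the claim and the theorem. ∎

## VI. Conclusion

For symmetric Boolean functions, the recursion of Abe, Iwamoto and Ohta, started from a longest constant interval, is asymptotically optimal in moves and rounds among all protocols. Its worst-case length $O(n\cdot n!)$ is optimal up to a constant factor among uniform protocols. Any protocol of length $o(n\cdot n!)$ for parity must therefore give up uniformity.

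Our length bounds assume uniformity or few rounds, and we do not claim them for unrestricted protocols. We leave open whether parity needs length $n^{\Omega(n)}$ in every protocol with $O(n^2)$ moves. We also leave open the factor $\log n$ between the bounds on moves for general Boolean functions.
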